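# On the limits of nonlocal metric regularity and relaxation for evolution equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** For finite-dimensional control systems with sliding modes and endpoint equalities, Dmitruk derived from the Lyusternik condition a nonlocal distance estimate and a relaxation theorem. We determine exactly for which semigroup generators on a Hilbert space each of these results holds for all smooth nonlinearities and Hilbert-valued endpoint constraints. The estimate holds if and only if the resolvent norm tends to zero along a vertical line. The relaxation theorem holds if and only if this norm has zero uniform mean. For every generator violating the latter condition we construct a bilinear boundary value problem, with bounded and generally nonlocal coefficients, that is well posed for a sliding mode but, for generic data, has no solution for any bang-bang control. In this sense the relaxation theorem is true for the Schrödinger group on the standard 2-torus and false on the standard 3-torus.

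**Keywords:** Lyusternik condition, uniform covering, sliding modes, relaxation gap, operator semigroup, upper Banach density.

## 1. Introduction

Let $A$ generate a strongly continuous semigroup $S(t)$ on a separable complex Hilbert space $X$. On a fixed interval $[0,T]$ take the control system

$$\dot x=Ax+f(x,u,t),\qquad K(x(0),x(T))=0, \tag{1}$$

and its extension by sliding modes

$$\dot x=Ax+\sum_{j=0}^N\alpha^j(t)f(x,u^j,t),\qquad K(x(0),x(T))=0, \tag{2}$$

where $\alpha^0=1-\alpha^1-\dots-\alpha^N$. The control $u$ and the mapping $K$ take values in separable real Hilbert spaces $U$ and $Z$. We call the system *smooth* if $f$ and the real Fréchet derivatives $f_x,f_u,K'$ are bounded and uniformly norm continuous on bounded sets.

Solutions are understood in the mild sense. Let $AC_A$ be the space of functions

$$x(t)=S(t)x(0)+\int_0^tS(t-s)y(s)\,ds,\qquad y\in L_1(X),$$

with norm $|x(0)|+\|y\|_1$. We write $y=\dot x-Ax$. On the space $W=AC_A\times L_\infty(U^{N+1})\times L_\infty^N$ of triples $w=(x,u,\alpha)$, system (2) defines the $C^1$ mapping

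$$F(w)=\Big(\dot x-Ax-\sum_{j=0}^N\alpha^jf(x,u^j,t),\ K(x(0),x(T))\Big)\in L_1(X)\times Z.$$

Put $M=F^{-1}(0)$ and $\mathcal A=\{\alpha\mid \alpha^j\ge0,\ j=0,\dots,N\}$. A solution $w_0=(x_0,u_0,\alpha_0)\in M$ is *regular* if $\alpha_0\in\operatorname{int}\mathcal A$ and $F'(w_0)$ is onto (the Lyusternik condition).

**DEFINITION 1.1** *The nonlocal estimate holds at $w_0$ if there are $\varepsilon,L>0$ and a weak-∗ neighborhood $\mathcal V$ of $\alpha_0$ such that*

$$\operatorname{dist}(w,M)\le L\|F(w)\| \tag{3}$$

*whenever $\|x-x_0\|_\infty<\varepsilon$, $\|u-u_0\|_\infty<\varepsilon$ and $\alpha\in\mathcal V\cap\mathcal A$.*

**DEFINITION 1.2** *The solution $w_0$ is approximable if there are $w_m\in M$ with all $\alpha_m^j(t)\in\{0,1\}$ such that $x_m\to x_0$ and $u_m\to u_0$ uniformly, and $\alpha_m\to\alpha_0$ weakly-∗.*

Each such $w_m$ gives a solution of the original system (1).

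For finite-dimensional $X,U,Z$, every regular solution has both properties (Dmitruk, 2005, Theorems 5.4 and 6.1; see also Dmitruk, 1976, 2007). The second property is a form of the principle that a relaxation gap requires abnormality. For ordinary differential equations this principle is developed in Warga (1972), Palladino and Vinter (2014), Avakov and Magaril-Il'yaev (2017), and Motta, Palladino and Rampazzo (2026).

For evolution equations, relaxation with a free right end is well known (Frankowska, 1990; Hante and Sager, 2013), but it meets endpoint equalities only approximately. Exact terminal conditions with switching actuators were obtained for linear null control problems by Zuazua (2011) and by Chaves-Silva, Ervedoza and Souza (2020).

Dmitruk's proof relies on $\dim Z<\infty$, and his paper ends by asking for nonlocal estimates for PDE operators. We find exactly how far both of his theorems extend within the class (1).

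Moving a multiple of the identity from $A$ to $f$, we assume throughout that $\|S(t)\|\le\mu e^{-t}$. Put

$$R(\xi)=(i\xi-A)^{-1}=\int_0^\infty e^{-i\xi t}S(t)\,dt,\qquad r(\xi)=\|R(\xi)\|\le\mu .$$

**THEOREM 1.1** (on the nonlocal estimate) *The nonlocal estimate holds at every regular solution of every smooth system with generator $A$ if and only if*

$$r(\xi)\to0\quad\text{as }|\xi|\to\infty. \tag{4}$$

**THEOREM 1.2** (on relaxation) *Every regular solution of every smooth system with generator $A$ is approximable if and only if*

$$\lim_{l\to\infty}\ \sup_{a\in\mathbb R}\ \frac1l\int_a^{a+l}r(\xi)\,d\xi=0. \tag{5}$$

Thus the relaxation theorem extends strictly farther than the estimate from which it was derived. When it fails, ordinary solutions can be absent even far from $x_0$. Below, $\ell_2$ is the real sequence space.

**THEOREM 1.3** *Suppose that (5) fails, and let $\eta>0$. There are bounded operators $B,V$ on $X$, a closed real subspace $X_0\subset X$ and a bounded real-linear operator $Q:X\to\ell_2$ such that the problem*

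$$\dot x=(A+B+u(t)V)x,\qquad x(0)\in X_0,\qquad Qx(T)=b \tag{6}$$

*has the following properties:*

*a) for $u=0$ it has a unique solution for every $b\in\ell_2$;*

*b) for every $b$ in a dense $G_\delta$ subset of $\ell_2$, it has no solution for any real $u\in L_1$ with $\|u\|_1\ge\eta$.*

The sliding mode between $u=-1$ and $u=1$ with equal weights is regular for (6). For $b$ as in b), the cost $\int_0^T(u^2-1)^2dt$ therefore has relaxed minimum $0$, while its ordinary infimum is at least $T-2\eta$.

Sections 2–4 prove that (4) and (5) are sufficient. Sections 5 and 6, which can be read independently, construct the counterexamples. Section 7 treats particular equations. The letter $c$ denotes various positive constants.

## 2. A seminorm for the weight coefficients

An *elementary arc* with origin $s\in[0,T]$ is a function on $\mathbb R$ of one of the forms

$$g(t)=1_{\{t>s\}}S(t-s)p,\qquad g(t)=1_{\{t<s\}}S(s-t)^*p,\qquad |p|\le1 .$$

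For a complex function $\beta\in L_\infty[0,T]$ put

$$[\beta]=\sup\Big|\int_I\beta(t)\langle Cg(t),h(t)\rangle\,dt\Big|.$$

The supremum is over intervals $I\subset[0,T]$, real-linear operators $C$ on $X$ with $\|C\|\le1$, and elementary arcs $g,h$. For vector functions we add the seminorms of the components. Clearly

$$[\beta]\le\mu^2\|\beta\|_1,\qquad[1_I\beta]\le[\beta]. \tag{7}$$

Let $AC_A^-$ be the backward analogue of $AC_A$. It consists of the functions $\psi(t)=S(T-t)^*\psi(T)+\int_t^TS(s-t)^*y(s)\,ds$, with norm $|\psi(T)|+\|y\|_1$.

**LEMMA 2.1** *Let $C(t)$ be a Bochner integrable function with values in the real-linear operators on $X$. If $\beta$ stays bounded in $L_\infty$ and $[\beta]\to0$, then $\int_0^T\beta\langle Cg,h\rangle\,dt\to0$ uniformly for $g,h$ in the union of the unit balls of $AC_A$ and $AC_A^-$.*

*Proof.* Such $g,h$ are superpositions of elementary arcs with total weight at most 1. If $\tilde C$ is a step function with values $C_1,\dots,C_n$ on consecutive intervals, the integral is therefore at most

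$$\mu^2\|\beta\|_\infty\|C-\tilde C\|_1+[\beta]\sum_k\|C_k\|$$

in modulus. Step functions are dense in $L_1$. ■

**LEMMA 2.2** *a) Under (4), $[\beta_m]\to0$ for every bounded weak-∗ null sequence $\beta_m$.*

*b) Under (5), $[e^{imt^2}]\to0$ as $|m|\to\infty$.*

*Proof.* For an arc $g$ with origin $s$ put $\tilde g(t)=|t-s|g(t)$. Define $[\beta]'$ in the same way as $[\beta]$, using $\tilde g,\tilde h$.

The function $1_I\langle Cg,h\rangle$ is supported in an interval whose interior contains neither of the origins $s,s'$. Remove a piece of length $\delta$ from each end. On what remains, $|t-s|^{-1}|t-s'|^{-1}$ is at most $\delta^{-2}$ and has variation at most $2\delta^{-2}$. Integration by parts gives

$$[\beta]\le2\mu^2\delta\|\beta\|_\infty+3\delta^{-2}[\beta]'.$$

So it suffices to prove both assertions for $[\,\cdot\,]'$.

By the Plancherel theorem,

$$\int|R(\xi)p|^2d\xi\le\pi\mu^2|p|^2,\qquad\int|R(\xi)^*p|^2d\xi\le\pi\mu^2|p|^2. \tag{8}$$

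The Fourier transform of $\tilde g$ is $e^{-is\xi}R_g(\xi)^2p$, where $R_g=R$ for a forward arc and $R_g=R^*$ for a backward one. We write it as $R_g(\xi)a_g(\xi)$, with $\|a_g\|_2^2\le\pi\mu^2$.

a) Uniformly in $g$,

$$\|\tilde g(\cdot+\tau)-\tilde g\|_2\le\mu\sup_\xi|e^{i\tau\xi}-1|\,r(\xi)\to0\qquad\text{as }\tau\to0 .$$

By the Kolmogorov–Riesz criterion, the uniformly bounded functions $1_I\langle C\tilde g,\tilde h\rangle$ form a precompact subset of $L_1[0,T]$. A bounded weak-∗ null sequence tends to zero uniformly on such a set.

b) The operator $C$ is the sum of a linear and an antilinear operator of norms at most 1. We treat these two cases with the upper and lower sign respectively. Let $\beta=1_Ie^{imt^2}$. The Plancherel theorem bounds $|\int\beta\langle C\tilde g,\tilde h\rangle dt|$ by

$$\frac1{4\pi^2}\iint\frac{|R_h(\xi')^*CR_g(\xi)a_g(\xi)|}{r(\xi)}\cdot\Big(r(\xi)\,|\hat\beta(\xi'\mp\xi)|\,|a_h(\xi')|\Big)\,d\xi\,d\xi'.$$

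Integrating first in $\xi'$ and using (8), we see that the square of the fraction has integral at most $\pi^2\mu^4$. The Cauchy–Schwarz inequality now gives

$$\Big|\int\beta\langle C\tilde g,\tilde h\rangle dt\Big|^2\le\mu^6\sup_{\xi'}\int r(\xi)^2|\hat\beta(\xi'\mp\xi)|^2d\xi. \tag{9}$$

Boundedness of the Fresnel integrals gives $|\hat\beta(\zeta)|\le c|m|^{-1/2}$ for all $\zeta$. For $|\zeta|\ge4|m|T$, one integration by parts gives $|\hat\beta(\zeta)|\le c/|\zeta|$. The constants do not depend on $I$. Hence the right side of (9) is at most

$$\frac c{|m|}\Big(1+\sup_a\int_a^{a+8|m|T}r(\xi)\,d\xi\Big),$$

which tends to zero by (5). ■

Part b) suggests switching between the modes with a linearly growing frequency.

**LEMMA 2.3** *Under (5), for every $\alpha\in\mathcal A$ there are $\alpha_m\in\mathcal A$ with all $\alpha^j_m(t)\in\{0,1\}$ such that $\alpha_m\to\alpha$ weakly-∗ and $[\alpha_m-\alpha]\to0$.*

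*Proof.* The weak-∗ topology on $\mathcal A$ is metrizable, and step functions are $L_1$-dense in $\mathcal A$. By (7) it is enough to treat a constant $\alpha$.

Let $\chi$ be a $2\pi$-periodic step function with mean $\alpha$ whose values are vertices of the simplex. Put $\alpha_m(t)=\chi(mt^2)$. For every bounded periodic $q$, the functions $q(mt^2)$ tend weakly-∗ to the mean of $q$, as the substitution $s=t^2$ shows. In particular, $\alpha_m\to\alpha$ weakly-∗.

Take a trigonometric polynomial $q$ with zero mean such that $|\chi^j-\alpha^j-q|$ has mean less than $\varepsilon$. Lemma 2.2 b) gives $[q(mt^2)]\to0$. Then (7) gives $\limsup[\alpha_m^j-\alpha^j]\le\mu^2T\varepsilon$. ■

## 3. Nonlocal covering

A mapping $F$ *covers with rate $a$* on a set $G$ if $F(B_\rho(w))\supset B_{a\rho}(F(w))$ for every closed ball $B_\rho(w)\subset G$. We use two facts about mappings of Banach spaces (Dmitruk, 2005, Theorems 2.2 and 3.2; the first is due to Milyutin):

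- A linear perturbation of norm $b<a$ lowers the covering rate $a$ of a bounded linear operator by at most $b$.
- If $F$ is $C^1$ on an open set $G$ and every $F'(w)$, $w\in G$, covers with rate $a$, then $F$ covers on $G$ with every rate $a'<a$.

The next theorem needs no condition on the resolvent.

**THEOREM 3.1** *Let $w_0$ be a regular solution of a smooth system. For some $\varepsilon,L>0$, estimate (3) holds on the set*

$$\Omega=\{w\mid\|x-x_0\|_\infty<\varepsilon,\ \|u-u_0\|_\infty<\varepsilon,\ [\alpha-\alpha_0]<\varepsilon,\ \alpha\in\mathcal A\}.$$

*Proof.* Consider $G_\alpha=F'(x_0,u_0,\alpha)$ for $\|\alpha\|_\infty<2$. Write $v=(\bar u,\bar\alpha)$ and $U_1=U^{N+1}\times\mathbb R^N$. Then

$$G_\alpha(\bar x,v)=\big(\dot{\bar x}-A\bar x-\Gamma_\alpha\bar x-\Lambda_\alpha v,\ K_0\bar x(0)+K_T\bar x(T)\big).$$

Here $\Gamma_\alpha=\Gamma^0+\sum_{j\ge1}\alpha^j\Gamma^j$ and $\Lambda_\alpha=\Lambda^0+\sum_{j\ge1}\alpha^j\Lambda^j$, where $\Gamma^j(t),\Lambda^j(t)$ are bounded Bochner measurable operator functions. In this proof adjoints refer to real inner products.

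Let $\bar x_\alpha$ solve $\dot{\bar x}=A\bar x+\Gamma_\alpha\bar x+\Lambda_\alpha v$ with $\bar x(0)=p$. Define

$$P_\alpha:X\times L_2(U_1)\to Z,\qquad P_\alpha(p,v)=K_0p+K_T\bar x_\alpha(T).$$

Its adjoint is $P_\alpha^*\zeta=(K_0^*\zeta+\psi(0),\Lambda_\alpha^*\psi)$, where $\psi=\psi_{\alpha,\zeta}\in AC_A^-$ solves

$$-\dot\psi=A^*\psi+\Gamma_\alpha^*\psi,\qquad\psi(T)=K_T^*\zeta .$$

Since $G_{\alpha_0}$ is onto, so is $P_{\alpha_0}$. By the formula for the adjoint, the right inverse $\Phi=P_{\alpha_0}^*(P_{\alpha_0}P_{\alpha_0}^*)^{-1}$ is bounded from $Z$ into $X\times L_\infty(U_1)$.

Take $|z|,|\zeta|\le1$ and $(p,v)=\Phi z$. Then $v=\Lambda_{\alpha_0}^*\psi_0$ for an adjoint solution $\psi_0$. Pairing the equation for $\bar x_\alpha-\bar x_{\alpha_0}$ with $\psi_{\alpha,\zeta}$ gives

$$(P_\alpha\Phi z-z,\zeta)=\sum_{j=1}^N\operatorname{Re}\int_0^T(\alpha^j-\alpha_0^j)\big\langle\Gamma^j\bar x_{\alpha_0}+\Lambda^j\Lambda_{\alpha_0}^*\psi_0,\ \psi_{\alpha,\zeta}\big\rangle dt.$$

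By Gronwall's inequality, $\bar x_{\alpha_0}$ is bounded in $AC_A$, and $\psi_0,\psi_{\alpha,\zeta}$ are bounded in $AC_A^-$, uniformly in $z,\zeta,\alpha$. Lemma 2.1 yields $\delta>0$ such that $\|P_\alpha\Phi-I\|\le1/2$ when $[\alpha-\alpha_0]<\delta$. For these $\alpha$, the operators $\Phi(P_\alpha\Phi)^{-1}:Z\to X\times L_\infty(U_1)$ are uniformly bounded right inverses of $P_\alpha$.

To solve $G_\alpha(\bar x,v)=(y,z)$, first solve the differential equation with $v=0$ and $\bar x(0)=0$. Then correct the second component with this right inverse. It follows that these $G_\alpha$ cover with a common rate, which we call $4a$.

By smoothness we can decrease $\delta$ so that $\|F'(w)-G_\alpha\|\le2a$ on the open set

$$G=\{w\mid\|x-x_0\|_\infty<\delta,\ \|u-u_0\|_\infty<\delta,\ [\alpha-\alpha_0]<\delta,\ \|\alpha\|_\infty<2\}.$$

Then $F$ covers on $G$ with rate $a$.

Take $\varepsilon=\delta/2$. There is $\rho>0$ with $B_\rho(w)\subset G$ for all $w\in\Omega$. If $\|F(w)\|\le a\rho$, covering gives (3) with $L=1/a$. Otherwise we use the boundedness of $f$ on bounded sets:

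$$\operatorname{dist}(w,M)\le\|w-w_0\|\le\|F(w)\|+c\le\big(1+c/(a\rho)\big)\|F(w)\|.\quad■$$

Under (4), Lemma 2.2 a) shows that $\{\alpha\in\mathcal A\mid[\alpha-\alpha_0]<\varepsilon\}$ is a weak-∗ neighborhood of $\alpha_0$ in the metrizable set $\mathcal A$. This proves sufficiency in Theorem 1.1.

## 4. A relaxation theorem

We now prove sufficiency in Theorem 1.2. The idea of alternating rapid switching with Lyusternik corrections comes from Dmitruk (1976, 2005). We replace his iteration by the Baire category argument familiar from differential inclusions (De Blasi and Pianigiani, 1982).

If $\beta_m$ is a bounded weak-∗ null sequence and $y\in L_1(X)$, then

$$\max_t\Big|\int_0^t\beta_m(s)S(t-s)y(s)\,ds\Big|\to0. \tag{10}$$

Indeed, $\int\beta_mh\,ds\to0$ for each $h\in L_1(X)$, by approximation with simple functions. Moreover, the functions $s\mapsto1_{\{s<t\}}S(t-s)y(s)$, $t\in[0,T]$, form a compact subset of $L_1(X)$.

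Assume (5), let $w_0$ be regular, and take $\Omega$ from Theorem 3.1. Put

$$\Sigma_0=\{w\in M\cap\Omega\mid\alpha\in\operatorname{int}\mathcal A\}.$$

Let $\Sigma$ be the closure of $\Sigma_0$ in the complete metric space $C([0,T],X)\times L_\infty(U^{N+1})\times\mathcal A$, where $\mathcal A$ carries the weak-∗ topology. By (10) we can pass to the limit in the integral form of (2), so $\Sigma\subset M$.

The functional

$$\Psi(\alpha)=\int_0^T\Big(1-\sum_{j=0}^N(\alpha^j)^2\Big)dt$$

is nonnegative and weak-∗ upper semicontinuous on $\mathcal A$. It vanishes exactly when all $\alpha^j(t)\in\{0,1\}$ almost everywhere. Thus the sets $\{\Psi<1/k\}$ are open in $\Sigma$. We show that they are dense.

Take $w=(x,u,\alpha)\in\Sigma_0$ and $\tau\in(0,1)$. Let $\alpha_m'$ approximate $\alpha$ as in Lemma 2.3, and put $\alpha_m=(1-\tau)\alpha_m'+\tau\alpha$. All $\alpha_m^j$ have a common positive lower bound, and $\Psi(\alpha_m)\le2\tau T$.

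Let $x_m$ solve the differential equation in (2) with data $x(0),u,\alpha_m$. By (10) and Gronwall's inequality, it exists on $[0,T]$ for large $m$ and tends to $x$ uniformly. Hence $w_m=(x_m,u,\alpha_m)\in\Omega$ for large $m$, and $F(w_m)\to0$.

Theorem 3.1 gives $\tilde w_m\in M$ with $\|\tilde w_m-w_m\|\to0$. These points converge to $w$ in the above metric, and $[\tilde\alpha_m-\alpha]\to0$. For large $m$ they lie in $\Sigma_0$ and satisfy $\Psi<3\tau T$. Since $\tau$ is arbitrary, density follows.

By Baire's theorem, $\{\Psi=0\}$ is dense in $\Sigma$. Since $w_0\in\Sigma$, it is approximable. ■

## 5. From the resolvent to translations on the circle

The upper Banach density of $\Pi\subset\mathbb Z$ is

$$d^*(\Pi)=\lim_{m\to\infty}\max_a\frac{|\Pi\cap[a,a+m)|}{m}.$$

It is finitely subadditive. Let $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $e_k(\theta)=e^{ik\theta}$. Let $H_\Pi$ be the closed span of $\{e_k\mid k\in\Pi\}$ in $L_2(\mathbb T,d\theta/2\pi)$. The translations $\tau_t\varphi=\varphi(\cdot+t)$ act on $H_\Pi$.

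The next lemma finds such a translation group inside a bounded perturbation of the semigroup. No normality of $A$ is needed.

**LEMMA 5.1** *If (4) fails, there are an infinite set $\Pi\subset\mathbb Z$, a bounded operator $J:H_\Pi\to X$ with a bounded left inverse $J^\dagger$, and a bounded operator $B_0$ on $X$ such that*

$$e^{t(A+B_0)}J=J\tau_t,\qquad t\ge0. \tag{11}$$

*If (5) fails, one can take $d^*(\Pi)>0$.*

*Proof.* The resolvent identity gives $r(\xi)\le(1+\mu)r(k)$ for $|\xi-k|\le1$. So for some $\delta>0$ the set $\Pi_0=\{k\in\mathbb Z\mid r(k)>\delta\}$ is infinite in the first case, and has positive density $d^*$ in the second.

We first bound $\|R(k)^2\|$ from below, by the argument of Kallman and Rota (1970). For $S_k(t)=e^{-ikt}S(t)$,

$$tR(k)=\int_0^t(t-s)S_k(s)\,ds+(I-S_k(t))R(k)^2.$$

Thus $t\,r(k)\le\mu t^2/2+2\mu\|R(k)^2\|$. Taking $t=r(k)/\mu$ gives $\|R(k)^2\|\ge r(k)^2/4\mu^2$. For $k\in\Pi_0$ we can therefore choose vectors with

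$$|z_k|\le4\mu^2/\delta^2,\qquad y_k=R(k)z_k,\qquad x_k=R(k)y_k,\qquad|x_k|=1 .$$

For any finite family of vectors $p_k$, Parseval's identity on each period gives

$$\Big|\sum R(k)p_k\Big|\le\mu\int_0^\infty e^{-t}\Big|\sum e^{-ikt}p_k\Big|dt\le7\mu\Big(\sum|p_k|^2\Big)^{1/2}.$$

So $Je_k=x_k$ and $J_1e_k=y_k$ define bounded operators on $H_{\Pi_0}$. Since $ikx_k=Ax_k+y_k$, we have

$$J\tau_t\varphi=S(t)J\varphi+\int_0^tS(t-s)J_1\tau_s\varphi\,ds. \tag{12}$$

Take an integer $D\ge4\pi\mu\|J_1\|$. For $0\le t\le2\pi/D$, formula (12) gives

$$|J\tau_t\varphi|\le\mu|J\varphi|+\|\varphi\|/2.$$

Let $\Pi$ be the intersection of $\Pi_0$ with a residue class modulo $D$, chosen to be infinite or of positive density, as required. The exponentials $e^{ikt}$, $k\in\Pi$, are orthogonal on $[0,2\pi/D]$. For $\varphi\in H_\Pi$, the mean of $|J\tau_t\varphi|^2$ over this interval is therefore $\|\varphi\|^2$. It follows that $\|\varphi\|\le2\mu|J\varphi|$.

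Hence the restriction of $J$ to $H_\Pi$ has a bounded left inverse. With $B_0=J_1J^\dagger$, formula (12) is the integral form of (11). ■

## 6. Counterexamples

A transport equation shows the mechanism.

**EXAMPLE 6.1** In $X=L_2(\mathbb R)$ consider

$$y_t+y_s=u(t)v(s)y,\qquad y(T,s+T)-2y(0,s)=e^{-s^2}.$$

For $u=0$ this problem is well posed. Choose $v$ real, smooth, bounded and zero for $s\le0$, so that the closure of $\{v(s+\cdot)\mid s\in\mathbb R\}$ in $C[0,T]$ contains the real ball of radius $1/\eta$. The boundary condition reads

$$(e^{q(s)}-2)\,y(0,s)=e^{-s^2},\qquad q(s)=\int_0^Tu(t)v(s+t)\,dt.$$

If $\|u\|_1\ge\eta$, then $\sup q\ge1$, while $q(-T)=0$. So the smooth function $e^q-2$ has a zero, and there is no solution in $L_2$.

Here every control resonates with some part of the coefficient. We now produce the same effect using only the frequencies supplied by Lemma 5.1.

A *block* consists of:

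- disjoint finite sets $E,E'\subset\Pi$;
- unit vectors $\varphi\in H_E$ and $\psi\in H_{E'}$;
- a linear operator $C:H_E\to H_{E'}$ with $\|C\|\le1$;
- a real number $\vartheta$, called its shift.

The *response* of the block is the functional

$$\ell(u)=\operatorname{Re}\int_0^Tu(t)e^{i\vartheta t}\langle C\tau_t\varphi,\tau_t\psi\rangle\,dt.$$

**LEMMA 6.1** *Take a sequence of blocks with responses $\ell_n$ and bounded shifts $\vartheta_n$, all the sets $E_n,E_n'$ being pairwise disjoint. Let $\gamma_n$ be a bounded real sequence. Then there are $B,V,X_0,Q$ as in (6) and an isomorphism $x(0)\mapsto p$ of $X_0$ onto $\ell_2$ with the following property. For every real $u\in L_1$, the solutions of the differential equation in (6) with $x(0)\in X_0$ satisfy*

$$(Qx(T))_n=(1-\gamma_n\ell_n(u))\,p_n. \tag{13}$$

*Proof.* Let $\Theta$ and $C$ act on $H_{E_n}$ as $\vartheta_nI$ and $C_n$ respectively, and as zero on the orthogonal complement of all $H_{E_n}$ in $H_\Pi$. Put

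$$B=B_0+iJ\Theta J^\dagger,\qquad V=JCJ^\dagger,\qquad X_0=\Big\{J\sum p_n\varphi_n\ \Big|\ p\in\ell_2\Big\}.$$

By (11), the solution is $x=Jy$, where $y$ solves $\dot y=\partial_\theta y+i\Theta y+uCy$. Explicitly,

$$y(t)=\sum_np_n\Big(e^{i\vartheta_nt}\tau_t\varphi_n+\int_0^tu(s)e^{i\vartheta_ns}\tau_{t-s}C_n\tau_s\varphi_n\,ds\Big).$$

Define

$$(Qx)_n=\operatorname{Re}\big\langle J^\dagger x,\ e^{i\vartheta_nT}\tau_T\varphi_n-\gamma_n\tau_T\psi_n\big\rangle.$$

The vectors on the right are bounded and mutually orthogonal, so $Q$ is bounded. Substitution gives (13). ■

Problem (6) is a smooth system (1), with $U=\mathbb R$, $f=Bx+uVx$ and

$$K=(Px(0),\,Qx(T)-b)\in X_0^\perp\times\ell_2.$$

Here $P$ is the real orthogonal projection onto $X_0^\perp$. For $N=1$, the extended system is (6) with the *mean control* $(1-\alpha)u^0+\alpha u^1$ in place of $u$.

Let $w_0$ consist of $u_0=(-1,1)$, $\alpha_0=1/2$ and the trajectory $x_0$ with $p=b$. Its mean control is zero. By (13), the partial derivative $F_x(w_0)$ is already onto. So $w_0$ is regular.

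*Proof of necessity in Theorem 1.1.* Suppose that (4) fails. Choose distinct $k_1,k_1',k_2,k_2',\ldots$ in $\Pi$ so that $\omega_n=k_n-k_n'$ satisfies $|\omega_n|\to\infty$. Use the blocks with

$$E_n=\{k_n\},\quad E_n'=\{k_n'\},\quad\varphi_n=e_{k_n},\quad C_n\varphi_n=\psi_n=e_{k_n'},\quad\vartheta_n=0.$$

Then $\ell_n(u)=\int_0^Tu\cos\omega_nt\,dt$. Take $\gamma_n=4/T$ and $b=0$, so that $x_0=0$.

Define $\kappa_n$ by $\gamma_n\ell_n(\kappa_n\cos\omega_nt)=1-1/n$. Then $\kappa_n\to1/2$. The weights $\alpha_n=(1+\kappa_n\cos\omega_nt)/2$ lie in $\mathcal A$ for large $n$ and tend to $\alpha_0$ weakly-∗. Let $x_n$ be the trajectory for $(u_0,\alpha_n)$ with $p_n=1/n$ and all other coordinates of $p$ zero. For $w_n=(x_n,u_0,\alpha_n)$ we have

$$\|x_n\|_\infty\to0,\qquad\|F(w_n)\|=n^{-2}.$$

At every point of $M$, either $p_n=0$ or the mean control satisfies $\gamma_n\ell_n=1$. At $w_n$, each of these quantities differs from the stated value by $1/n$. Both are Lipschitz in $w$ on bounded sets, uniformly in $n$. Hence $\operatorname{dist}(w_n,M)\ge c/n$, and the nonlocal estimate fails. ■

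For Theorem 1.3 we need blocks that respond to every control, however irregular.

**LEMMA 6.2** *If $d^*(\Pi)>0$, there are $c_0>0$ and functionals $\ell^1,\ell^2,\ldots$ such that*

$$\sup_j\ell^j(u)\ge c_0\|u\|_1\qquad\text{for all }u\in L_1[0,T].$$

*Each $\ell^j$ is the response of a block whose sets $E,E'$ avoid any prescribed finite set. The shifts of all these blocks belong to one finite set.*

For $\Pi=\mathbb Z$ this is close to the description of Toeplitz Schur multipliers in Bennett (1977).

*Proof.* *Step 1: recurring blocks.* Take an integer $l$ with $1/l<d^*(\Pi)$. The elements of $\Pi$ with no successor in $\Pi$ within distance $l$ have density at most $1/l$. So $\Pi\cap(\Pi-d)$ has positive density for some $1\le d\le l$. Intersecting it with a residue class modulo $2d$, we obtain $\Pi'\subset\Pi$ with

$$d^*(\Pi')=2\rho>0,\qquad\Pi'+d\subset\Pi\setminus\Pi'.$$

For each $m$, infinitely many integer intervals of length $m$ contain at least $\rho m$ points of $\Pi'$. Hence some set $Y_m\subset\{0,\dots,m-1\}$ with $|Y_m|\ge\rho m$ has infinitely many translates $a+Y_m\subset\Pi'$. Put

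$$q_m=|Y_m|^{-1/2}\sum_{k\in Y_m}e_k,\qquad d\sigma_m=|q_m|^2\,d\theta/2\pi .$$

Each $\sigma_m$ is a probability measure.

Given such a translate, a complex $v\in C(\mathbb T)$ with $|v|\le1$, and $\vartheta\in\mathbb R$, form a block as follows. Take $E=a+Y_m$, $E'=E+d$, $\varphi=e_aq_m$, $\psi=e_d\varphi$, and shift $\vartheta+d$. Let $C$ be multiplication by $e_dv$, followed by orthogonal projection onto $H_{E'}$. The response does not depend on $a$ and equals

$$\operatorname{Re}\int_0^Tu(t)e^{i\vartheta t}g_{m,v}(t)\,dt,\qquad g_{m,v}(t)=\int_{\mathbb T}v(\theta-t)\,d\sigma_m(\theta). \tag{14}$$

*Step 2: controls with short support.* For complex $u\in L_1$ define the seminorm

$$\mathcal N(u)=\sup_{m,v}\Big|\int_0^Tu\,g_{m,v}\,dt\Big|\le\|u\|_1 .$$

On $|\theta|\le1/m$ we have $\operatorname{Re}q_m\ge|Y_m|^{1/2}/2$. Thus $\sigma_m[-1/m,1/m]\ge\rho/4\pi$. A weak limit $\sigma$ of a subsequence of $\sigma_m$ therefore has an atom $\kappa=\sigma\{0\}>0$. Choose $\delta\in(0,1)$ with $\sigma\{0<|\theta|\le\delta\}\le\kappa/2$.

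Let $u$ be supported in an interval $I$ of length at most $\delta$. Let $h$ be continuous and supported in $I$, with $|h|\le1$, and let $v$ be the periodic extension of $h(-\theta)$. For $t\in I$,

$$\Big|\int v(\theta-t)\,d\sigma(\theta)-\kappa h(t)\Big|\le\kappa/2.$$

By dominated convergence, $\mathcal N(u)\ge\kappa|\int uh\,dt|-\frac\kappa2\|u\|_1$. Taking the supremum over $h$, we get

$$\mathcal N(u)\ge\tfrac\kappa2\|u\|_1. \tag{15}$$

*Step 3: arbitrary controls.* Take a continuous partition of unity $\chi_1,\dots,\chi_n$ on $[0,T]$, with each $\chi_k$ supported in an interval of length at most $\delta$. Approximate each $\chi_k$ within $\kappa/4n$, uniformly on $[0,T]$, by a finite sum $\tilde\chi_k=\sum_\vartheta c_{k\vartheta}e^{i\vartheta t}$ with real frequencies.

For any $u$, some $k$ satisfies $\|\chi_ku\|_1\ge\|u\|_1/n$. Then (15) gives $\mathcal N(\tilde\chi_ku)\ge\kappa\|u\|_1/4n$. By the triangle inequality,

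$$\max_\vartheta\mathcal N(e^{i\vartheta t}u)\ge c_0\|u\|_1,$$

where $\vartheta$ runs over the finitely many frequencies used, and $c_0>0$ does not depend on $u$.

Finally, enumerate the functionals (14) for these $\vartheta$, all $m$, and $v$ in a countable dense subset of the unit ball of $C(\mathbb T)$. That ball is invariant under unimodular factors, so taking real parts does not lower the supremum. ■

*Proof of Theorem 1.3.* Take $\Pi$ of positive density from Lemma 5.1, and $\ell^j,c_0$ from Lemma 6.2. Put $\gamma=2/(c_0\eta)$. Let the sequence $j(1),j(2),\ldots$ take every positive integer value infinitely often.

Index the blocks, and the coordinates of $\ell_2$, by pairs $n=(\nu,k)$ with $\nu\ge1$ and $1\le k\le4^\nu$. Choose disjoint blocks successively, and multipliers, so that

$$\ell_{\nu,k}=\ell^{j(\nu)},\qquad\gamma_{\nu,k}=\gamma k4^{-\nu}.$$

By Lemma 6.1, problem (6) is equivalent to

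$$\big(1-\gamma k4^{-\nu}\ell^{j(\nu)}(u)\big)\,p_{\nu,k}=b_{\nu,k}\quad\text{for all }\nu,k,\qquad p\in\ell_2. \tag{16}$$

For $u=0$ its only solution is $p=b$. This proves a).

Let $\mathcal B$ consist of those $b\in\ell_2$ such that, for every $j$, infinitely many $\nu$ satisfy

$$j(\nu)=j,\qquad\min_k|b_{\nu,k}|>4^{-\nu}. \tag{17}$$

This is a $G_\delta$ set. It contains every sequence with $b_{\nu,k}=2\cdot4^{-\nu}$ for all large $\nu$. Such sequences are square summable and dense in $\ell_2$.

Let $b\in\mathcal B$ and $\|u\|_1\ge\eta$. Choose $j$ with $\lambda=\gamma\ell^j(u)\ge1$. For each $\nu$ satisfying (17), put $k=\lceil4^\nu/\lambda\rceil$. Then $1\le k\le4^\nu$ and

$$|1-\lambda k4^{-\nu}|\le\lambda4^{-\nu}.$$

A solution of (16) would satisfy $|p_{\nu,k}|>1/\lambda$ for infinitely many pairs $(\nu,k)$. This is impossible in $\ell_2$, which proves b). ■

*Proof of necessity in Theorem 1.2.* Apply Theorem 1.3 with $\eta=T/2$ and $b\in\mathcal B$. If $\alpha(t)\in\{0,1\}$ and $\|u-u_0\|_\infty<1/2$, the mean control has modulus at least $1/2$. No such triple belongs to $M$. So the regular solution $w_0$ is not approximable. ■

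**Remark.** Take the same system with $b=0$. At $x=0$ the derivatives of $F$ in $u$ and $\alpha$ vanish. So $F'(0,u_0,\alpha)$ is onto for $\alpha=1/2$, and is not onto whenever $\|\alpha-1/2\|_1\ge\eta/2$. Dmitruk (2005, Section 3) first obtains uniform covering in $L_1$-neighborhoods of the weights, and then weakens this topology. When (5) fails, no weakening is possible at $\alpha_0=1/2$ for all smooth systems, since $\eta$ is arbitrary.

## 7. Application

By a theorem of You (1992), condition (4) is equivalent to continuity of $S(t)$ in the operator norm for $t>0$. In particular, both of Dmitruk's theorems hold for analytic semigroups, with infinitely many endpoint equalities allowed.

For conservative equations the answer depends only on the spectrum.

**THEOREM 7.1** *Let $A=iH$, with $H$ self-adjoint. The nonlocal estimate holds at all regular solutions of all smooth systems if and only if $H$ is bounded. All these solutions are approximable if and only if*

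$$d^*\big(\{\lfloor\lambda\rfloor\mid\lambda\in\operatorname{spec}H\}\big)=0.$$

*Proof.* For the normalized generator $iH-1$,

$$r(\xi)=\big(1+\operatorname{dist}(\xi,\operatorname{spec}H)^2\big)^{-1/2}.$$

This tends to zero exactly when the spectrum is bounded.

If the stated density is zero, every neighborhood of the spectrum of fixed radius has uniform density zero, and (5) follows. If it is positive, (5) fails, because $r\ge2^{-1/2}$ on every interval $[k,k+1]$ meeting the spectrum. ■

**EXAMPLE 7.1** Let $H=-\Delta$ in $L_2(\mathbb T^n)$ or in a Sobolev space $H^s(\mathbb T^n)$. Its spectrum consists of the sums of $n$ squares, so (4) fails in every dimension.

If a prime $p\equiv3\pmod4$ divides a sum of two squares, then so does $p^2$. For $n\le2$, the Chinese remainder theorem therefore gives

$$d^*(\operatorname{spec}H)\le\prod_{p\equiv3\ (4)}\Big(1-\frac{p-1}{p^2}\Big)=0 .$$

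So the relaxation theorem holds on $\mathbb T$ and $\mathbb T^2$. It applies, for instance, to regular sliding modes of the cubic Schrödinger equation in $H^2(\mathbb T^2)$ with bounded control operators and both endpoints fixed.

For $n\ge3$, Legendre's three-square theorem puts every positive integer congruent to $1$ modulo $4$ in the spectrum. Theorem 1.3 then provides a counterexample.

On the round sphere $S^n$ the eigenvalues are $k(k+n-1)$, and the relaxation theorem holds in every dimension. It fails for the vibrating string, for the harmonic oscillator, and for $H=-\Delta$ on $\mathbb R^n$.

Our criteria concern all smooth systems with a given generator. The operators $B,V,Q$ of Theorem 1.3 are in general nonlocal, unlike the coefficient in Example 6.1. Narrower classes, such as pointwise nonlinearities or systems with both endpoints fixed, may admit weaker criteria. We leave that question open.
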